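\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\qed}{\hfill$\blacksquare$}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\X}{\mathbb X}
\newcommand{\Q}{\mathbb Q}
\newcommand{\W}{\mathbb W}
\newcommand{\R}{\mathbb R}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Model-Free Payoff Mechanisms\\ for Concave Task Allocation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study task allocation games in which the designer of the payoffs sees only the backlog of each task. The service rates, the demand, the agents' strategy profile and their revision rule are all unknown. The population is infinite, the demand is feasible, and the service rates are smooth, bounded and concave in the strategy profile.

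For constant demand, we construct one mechanism, with nothing to tune, that asymptotically attains the least stationary cost whenever the cost and the set of sustainable backlogs are convex. It works for KL-regularized learning with any interior reference distribution, and for every semialgebraic rule with positive correlation, Nash stationarity and a mild Lipschitz bound. Without the two convexity assumptions, a variant attains the global stationary optimum in time average. We then let the demand drift at a speed that tends to zero at an unknown rate. If the sublevel sets of the cost are boxes, as they are for the largest backlog, a mechanism with one sufficiently large parameter still attains the optimum. For every other continuous, increasing, coercive cost, there are two games such that no deterministic mechanism succeeds in both. The exact guarantees use noise-free samples and increasingly frequent payoff changes.
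\end{abstract}

\section{Introduction}

We ask how much a designer has to know in order to coordinate a population of learning agents on a set of tasks. Jobs arrive at each task, each strategy serves some of the tasks, and the agents change strategies in response to payoffs. The designer sets the payoffs and wants the resulting backlog to have the least possible cost.

Task allocation games model robots that collect resources \cite{PZL}, as well as sensor scheduling and water distribution \cite{PB}. In these applications the backlog is the quantity that is monitored. Service rates and demand depend on the environment, and the designer may neither see the agents' choices nor have programmed the way they are made.

When each strategy serves its own task, paying agents the backlog of that task minimizes the largest backlog \cite{PZL}. Park and Barreiro-Gomez \cite{PB} treat general costs and strategies that serve several tasks, using passivity theory \cite{PMS}. Their linear mechanism is computed from the service rates and the demand, and the optimal strategy profile is built into the agents' revision rule. Their analysis requires a symmetry condition and assumes that the backlog stays bounded. They leave open the design of nonlinear mechanisms and design with an unknown model. The later study \cite{PBez} still assumes a bounded backlog and a known optimal profile, and poses the removal of the latter assumption as a problem.

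Neighboring methods also need information that is missing here. The mechanisms of \cite{CMLA} tolerate an unknown revision rule, but stabilize a given equilibrium of a known system. The incentive law of \cite{VZZ} observes the agents' actions and knows the cost as a function of them. Schedulers that learn service rates \cite{HGH} select the service action directly. Classical extremum seeking \cite{KW} and model-free feedback optimization \cite{He} assume that the plant settles under constant inputs, whereas a constant payoff can make the backlog diverge. The method of \cite{SK} handles unstable plants and unknown control directions, provided a control Lyapunov function is supplied.

We show that, for smooth bounded service rates that are concave in the strategy profile, samples of the backlog suffice. The revision rule has to be \emph{steerable}, a property that does not involve passivity (Proposition~\ref{prop:rules}). Boundedness of the backlog is part of each guarantee.
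\begin{itemize}
\item For constant demand, the setting of \cite{PB}, a single mechanism attains the optimal cost in all convex instances and for all polynomially steerable rules (Theorem~\ref{thm:convex}). In nonconvex instances, a variant attains the global optimum in time average (Proposition~\ref{prop:global}).
\item For costs whose sublevel sets are boxes, a mechanism with one sufficiently large parameter tracks the optimum under every demand with vanishing drift and every steerable rule (Theorem~\ref{thm:bottleneck}). It tolerates small measurement errors at a small loss.
\item No other cost admits such a guarantee from a deterministic mechanism, even one that observes the agents and knows that the game is one of two (Theorem~\ref{thm:converse}). The two costs used in \cite{PB}, the $\infty$-norm and the squared $2$-norm, fall on opposite sides of this line.
\end{itemize}

Our mechanisms alternate short probes with greedy steps. This idea comes from the myopic control of Ornik, Israel and Topcu \cite{OIT}, which leaves the greedy criterion to the user and guarantees near-optimality of each step. The main new ingredient is a criterion that is computable from the backlog alone and under which greedy steps converge globally. It is built from expressions $q_i+s\dot q_i$, which are familiar from barrier functions of relative degree two \cite{NS}. For general costs we add standard devices: scalarization along a direction \cite{PS}, direct search \cite{KLT} and expanding truncations \cite{Chen}.

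Section~\ref{sec:problem} states the problem. Section~\ref{sec:design} presents the mechanisms and the main results, Section~\ref{sec:examples} applies them to examples, and Section~\ref{sec:conclusions} concludes. The proofs are in the Appendix.

\section{Problem Description}\label{sec:problem}

There are $m$ tasks and $n\ge2$ strategies. The backlog is $q\in\R^m_+$, and the strategy profile $x$ lies in $\X=\{x\in\R^n_+:\sum_jx_j=1\}$. We write $\|\cdot\|$ for the maximum norm, $\one$ for the all-ones vector and $e_j$ for the unit vectors. Inequalities between vectors are entrywise.

\subsection{Task Allocation Games}

We use the model of \cite{PB} and allow the demand $w$ to depend on time:
\begin{equation}\label{eq:game}
\dot q_i(t)=w_i(t)-\F_i(q_i(t),x(t)),\qquad i=1,\dots,m.
\end{equation}
Let $D_i=\partial\F_i/\partial q_i$.

\begin{assumption}\label{as:F}
Each $\F_i:\R_+\times\X\to\R_+$ is bounded, has bounded and Lipschitz first derivatives, is concave in $x$, and satisfies $\F_i(0,x)=0$. For each $x$, either $D_i(q_i,x)>0$ for all $q_i>0$, or $\F_i(\cdot,x)\equiv0$.
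\end{assumption}

The last alternative describes an unattended task. Compared with \cite{PB}, we add concavity and the global bounds, and we drop the symmetry and sign conditions.

\begin{example}[Product-form rates]\label{ex:product}
Let $\F_i=\varphi_i(q_i)\psi_i(x)$, where $\varphi_i(q_i)=R_i\tanh(\alpha_iq_i)$ with $R_i,\alpha_i>0$, and $\psi_i\ge0$ is smooth and concave. The choice $\psi_i(x)=x_i$ gives the resource collection game, and $\psi_i(x)=\sum_{j\in\mathbb N_i}x_j$ gives the sensor scheduling game. These are the games simulated in \cite{PB}.
\end{example}

\begin{example}[Strategies that saturate differently]\label{ex:general}
Let $\F_i=\sum_jR_{ij}\tanh(\alpha_{ij}q_i)x_j$ with $R_{ij}\ge0$ and $\alpha_{ij}>0$. The best strategy for a task now depends on its backlog.
\end{example}

The set of \emph{sustainable backlogs} is
\[
\Q(w)=\{r\in\R^m_+:\ \F(r,z)\ge w\text{ for some }z\in\X\}.
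\]
It is closed and contains every vector above any of its points. We call $w$ \emph{feasible} if its entries are positive and $\Q(w)\ne\emptyset$.

\begin{assumption}\label{as:w}
The demand $w:\R_+\to\R^m_+$ is Lipschitz, and for all large $t$ it lies in a compact set $\W$ of feasible vectors.
\end{assumption}

A \emph{cost} is a continuous nondecreasing function $c:\R^m_+\to\R$ with bounded sublevel sets, such that $c(q)<c(q')$ whenever $q_i<q_i'$ for all $i$. It is a \emph{bottleneck cost} if each nonempty sublevel set is a box $\{q:0\le q\le r\}$. For instance, $\max_ic_i(q_i)$ is a bottleneck cost when the $c_i$ are continuous, strictly increasing and unbounded. The benchmark is
\[
c^*(w)=\min_{r\in\Q(w)}c(r).
\]
Every point of $\Q(w)$ lies above the backlog of a stationary point of \eqref{eq:game}. Hence $c^*(w)$ is the least stationary cost, as in \cite{PB}.

\begin{remark}\label{rem:lower}
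Let $w$ be constant. If $c$ is a bottleneck cost, no trajectory has $\limsup c(q(t))<c^*(w)$. Indeed, if eventually $q(t)\le r$, then averaging \eqref{eq:game} and using concavity gives $\F(r,\bar x)\ge w$ at a limit point $\bar x$ of the time averages of $x$. The same bound holds for convex costs in Example~\ref{ex:product}. There we divide \eqref{eq:game} by $\varphi_i(q_i)$ before averaging, and Jensen's inequality gives $\psi_i(\bar x)\ge w_i/\varphi_i(\bar q_i)$.
\end{remark}

\subsection{Agent Strategy Revision Model}

Under a payoff vector $p\in\R^n$, the profile obeys
\begin{equation}\label{eq:edm}
\dot x(t)=\V(p(t),x(t)).
\end{equation}
We call $\V$ the \emph{rule}.

\begin{assumption}\label{as:V}
The set $\X$ is forward invariant under \eqref{eq:edm}. For $p\in[0,\rho]^n$, the norm and the Lipschitz constant of $\V(p,\cdot)$ are at most $N(\rho)$, where $N\ge1$ grows at most polynomially.
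\end{assumption}

Assumptions~\ref{as:F}--\ref{as:V} hold throughout. The KL divergence regularized learning (KLD-RL) rule \cite{PL} used in \cite{PB} is
\[
\V_j(p,x)=\frac{\theta_j\exp(p_j/\eta)}{\sum_l\theta_l\exp(p_l/\eta)}-x_j .
\]
Put $\Gamma(p,x)=\max_jp_j-p^Tx$. Following \cite{Sandholm}, a rule is \emph{Nash stationary} if $\V(p,x)=0$ is equivalent to $\Gamma(p,x)=0$. It is \emph{positively correlated} if $p^T\V(p,x)>0$ whenever $\V(p,x)\ne0$.

The designer draws payoffs from a \emph{menu}, that is, a sequence of finite sets $\mathbb P_\rho\subset[0,\rho]^n$ with $\rho=1,2,\dots$. The \emph{grid menu} consists of all vectors in $[0,\rho]^n$ whose entries are multiples of $1/\rho$. The \emph{bonus menu} is $\{\rho e_1,\dots,\rho e_n\}$.

\begin{definition}
A rule is \emph{steerable} with a menu if
\begin{equation}\label{eq:steer}
\max_{p\in\mathbb P_\rho}g^T\V(p,x)\ \ge\ \omega(\Gamma(g,x))-\zeta(\rho)
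\qquad\text{for all }g\in[0,1]^n,\ x\in\X,\ \rho\ge1,
\end{equation}
where $\omega:[0,1]\to\R_+$ is nondecreasing and positive on $(0,1]$, and $0\le\zeta(\rho)\to0$. It is \emph{polynomially steerable} if, in addition, $\omega(s)\ge s^\nu/C$ and $\zeta(\rho)\le C\rho^{-1/\nu}$ for some $C,\nu\ge1$.
\end{definition}

Thus, if a linear function of the profile is not at its maximum, some payoff makes it increase. The designer knows neither this payoff nor $\omega$ and $\zeta$. Some such condition is needed: under pure imitation, a population that starts at a vertex never moves.

\begin{proposition}\label{prop:rules}
(a) Every continuous, Nash stationary and positively correlated rule is steerable with the grid menu. If it is also semialgebraic, it is polynomially steerable.

(b) The Smith rule, the Brown--von Neumann--Nash (BNN) rule, and KLD-RL with any $\eta>0$ and any interior $\theta\in\X$ are polynomially steerable with either menu.
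\end{proposition}

\begin{problem}\label{prob}
Given $m$, $n$ and $c$, choose $p(t)$ from past samples of $q$, without access to $\F$, $w$, $\V$ or $x$, so that from every initial state $q$ is bounded and
\begin{equation}\label{eq:goal}
\limsup_{t\to\infty}\big[c(q(t))-c^*(w(t))\big]\le0 .
\end{equation}
\end{problem}

\section{Payoff Mechanism Design}\label{sec:design}

Payoffs affect the backlog only through its second derivative, so we act on a forecast. For $\tau\ge2$ and $y=\dot q$, define
\begin{equation}\label{eq:forecast}
U_i(q,y)=\max_{s\in\{1/\tau,\,\tau\}}(q_i+sy_i).
\end{equation}
A growing backlog is extrapolated over a long horizon and a shrinking one over a short horizon. If $x$ and $w$ are frozen, then $\frac{d}{dt}(q_i+sy_i)=y_i(1-sD_i)$, so the forecast does not rise while $1/\tau\le D_i\le\tau$. This lower bound on $D_i$ fails at saturated and at unattended tasks. The following lemma shows that a slow motion of the population nevertheless lowers every forecast that is close to a suitable upper bound $r$.

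Let $L\ge1$ bound all $\F_i$ and their first partial derivatives. Let $\underline w$ be the least entry of a vector in $\W$, and put $\underline q=\underline w/(2L)$. If $w\in\W$, then $\|\dot q\|\le L$, and $q_i\le\underline q$ implies $\dot q_i\ge\underline w/2$. Hence, whatever the payoffs, $q\ge\underline q\one$ from time $t_0$ on, where $t_0$ is one time unit after the demand enters $\W$ for good.

\begin{lemma}\label{lem:forecast}
There are constants $B_0,b,\mu_0>0$, with $B_0\one\in\Q(w)$ for all $w\in\W$, and for each $B\ge B_0$ there are $\tau_1\ge L+1$ and $\kappa_1\in(0,1]$, such that the following holds. Let $\tau\ge\tau_1$, $w\in\W$, $x\in\X$, $q\ge\underline q\one$, $y=w-\F(q,x)$ and $U(q,y)\le r$.

(a) If $r\le B\one$, then $r\in\Q(w)$.

(b) Suppose that one of the following holds:
\begin{itemize}
\item[(H)] $r\ge B_0\one$, $\mu=\mu_0$ and $\beta=b/\tau$;
\item[(L)] $r\le B\one$, $r-\sigma\one\in\Q(w)$ for some $\sigma\in(0,1]$, $\mu=\kappa_1\sigma$ and $0<\beta\le\mu/\tau$.
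\end{itemize}
Then there is $z\in\X$ such that, when $\dot x=\beta(z-x)$ and $\dot w=0$,
\[
q_i+sy_i\ge r_i-\beta\mu\quad\Longrightarrow\quad\tfrac{d}{dt}(q_i+sy_i)\le-s\beta\mu
\]
for all $i$ and $s\in\{1/\tau,\tau\}$.
\end{lemma}

The designer knows neither $x$ nor $z$, but can find an adequate motion by experiment. A \emph{cycle} with parameters $\tau$, $\rho$ and $h\in(0,1]$ lasts $h+h^2$ time units and has three steps.
\begin{enumerate}
\item \emph{Probe.} Put $h'=h^2/(2|\mathbb P_\rho|)$. Offer each $p\in\mathbb P_\rho$ in turn for time $2h'$, and sample $q$ every $h'$ time units. Let $a_p$ be the second difference of the three samples belonging to $p$, divided by $h'^2$. Let $\hat q$ be the first sample of the cycle and $\hat y$ its first difference quotient. Let $\hat U$ be the positive part of $U(\hat q,\hat y)$.
\item \emph{Plan.} Choose a \emph{ceiling} $r\ge\hat U$, in a way specified below. Find a probability vector $\lambda$ on $\mathbb P_\rho$ that minimizes
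\begin{equation}\label{eq:lp}
\max_i\Big[U_i\Big(\hat q+h\hat y,\ \hat y+h\sum_p\lambda_pa_p\Big)-r_i\Big].
\end{equation}
This is a linear program.
\item \emph{Act.} Offer each $p\in\mathbb P_\rho$ for time $\lambda_ph$.
\end{enumerate}
Payoffs are piecewise constant, so the closed loop has a unique solution. If the samples have errors of norm at most $\xi$, the \emph{error level} of the cycle is
\begin{equation}\label{eq:E}
E=N(\rho)^2h+\zeta(\rho)+\xi/h'^2+\operatorname*{ess\,sup}_{\text{cycle}}\|\dot w\|.
\end{equation}

\begin{lemma}\label{lem:cycle}
Let the rule be steerable with the menu in use. For each $B\ge B_0$ there are $\tau_0\ge L+1$, $\kappa\in(0,1]$ and $C\ge1$ with the following property. Let $\tau\ge\tau_0$, $\sigma\in(0,1]$ and
\[
\delta=\frac{\kappa\sigma}{\tau}\min\Big\{\frac{\kappa\sigma}{\tau},\ \omega(\kappa\sigma)\Big\}.
\]
Call a cycle \emph{accurate} if it starts after $t_0$, uses this $\tau$, and has $E\le\delta/(C\tau)$.

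(a) Throughout an accurate cycle, $\|U(q(t),\dot q(t))-\hat U\|\le\sigma/2$.

(b) Consider an accurate cycle with ceiling $r$ and initial demand $w$. Suppose that the next cycle is accurate, is no longer, and has estimate $\hat U^+$. If $r\ge B_0\one$, or if $r\le B\one$ and $r-\sigma\one\in\Q(w)$, then
\[
\hat U^+\le r-\delta(h+h^2)\one .
\]
\end{lemma}

\subsection{Bottleneck Costs and Drifting Demand}

For a bottleneck cost, we run cycles $k=1,2,\dots$ back to back with a fixed $\tau$ and with nonincreasing $h_k$ satisfying $\sum_kh_k=\infty$. The ceiling is the top corner of the box $\{c\le c(\hat U)\}$.

\begin{theorem}\label{thm:bottleneck}
Let $c$ be a bottleneck cost, and let the rule be steerable with the menu in use. There is $\tau_0$, depending only on $\F$, $\W$, $\omega$ and $c$, such that for all $\tau\ge\tau_0$ and $\epsilon>0$ there is $E_0>0$ with the following property. If all but finitely many cycles have error level at most $E_0$, then from every initial state $q$ is bounded and
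\[
\limsup_{t\to\infty}\big[c(q(t))-c^*(w(t))\big]\le\epsilon .
\]
In particular, with exact samples and $\tau\ge\tau_0$, the schedule $h_k=k^{-1/2}$, $\rho_k=\lceil\ln(k+1)\rceil$ achieves \eqref{eq:goal} for every demand with $\dot w(t)\to0$.
\end{theorem}

The demand need not converge, and $\Q(w)$ need not be convex. For a given tolerance $\epsilon$, fixed values of $\rho$ and $h$ suffice, and small persistent drift and measurement errors are allowed.

\subsection{General Costs and Constant Demand}

Now let $w$ be constant and the samples exact. For $u\in\R^m$, let $\pi(u)$ be the lowest point of the line $u+\R\one$ that lies in $\Q(w)$. The map $\pi$ is constant along each such line and is $2$-Lipschitz. It satisfies $\pi(u)\le u$ on $\Q(w)$. The designer can evaluate it as follows.

A \emph{trial} of level $\ell$ with \emph{target} $u$ runs cycles with
\[
\tau=e^{\sqrt\ell},\qquad\rho=2^\ell,\qquad h=2^{-\ell^2},\qquad r=u+\max_i(\hat U_i-u_i)\one .
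\]
It stops at the end of the first cycle by which time $\tau^4(1+\|r_1\|)$ has passed, where $r_1$ is its first ceiling. Its \emph{outcome} is its last ceiling.

\begin{lemma}\label{lem:trial}
Let the rule be polynomially steerable with the menu in use, and let $A>0$. There are numbers $\epsilon_\ell\to0$ such that, for all large $\ell$, every trial of level $\ell$ that starts after $t_0$ and has $\|u\|\le A$ satisfies the following.

(a) Its outcome is within $2\ell^{-2}$ of $\pi(u)$, whatever its initial state.

(b) Suppose that it directly follows another such trial, of level $\ell$ or $\ell-1$, with target $u'$. Then its ceilings, and $q(t)$ throughout, are at most $\pi(u)+(\|\pi(u)-\pi(u')\|+\epsilon_\ell)\one$.
\end{lemma}

The \emph{search mechanism} works in rounds. It keeps a center $u_\ell$ and a cap $K$, starting from $u_1=0$ and $K=1$. Round $\ell$ runs a trial of level $\ell$ at each target in
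\[
u_\ell+\ell^{-2}\{-\ell,\dots,\ell\}^m,
\]
and selects an outcome $\bar r_\ell$ of least cost. If $c(\bar r_\ell)\le K$, it sets $u_{\ell+1}=\bar r_\ell$. Otherwise it \emph{restarts}, setting $u_{\ell+1}=0$ and increasing $K$ by one. With the grid menu, this mechanism depends only on $m$, $n$ and $c$.

\begin{theorem}\label{thm:convex}
Let the demand be constant, the samples exact, and the rule polynomially steerable with the menu in use. If $c$ and $\Q(w)$ are convex, the search mechanism solves Problem~\ref{prob}.
\end{theorem}

The bound \eqref{eq:goal} covers all large times, including those spent on unsuccessful trials. Without convexity, we change round $\ell$ as follows, again using trials of level $\ell$. First run a trial at $0$, with outcome $\bar r$. Then run one at every $u\in\ell^{-1}\mathbb Z_+^m$ with $c(u)\le c(\bar r)+1$. Finally, repeat the trial whose outcome had least cost until at least $2^\ell$ further time units have passed.

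\begin{proposition}\label{prop:global}
Assume the hypotheses of Theorem~\ref{thm:convex}, except for convexity of $c$ and $\Q(w)$. Under the modified mechanism, from every initial state $q$ is bounded and
\[
\limsup_{T\to\infty}\frac1T\int_0^T\max\{c(q(t))-c^*(w),0\}\,dt=0 .
\]
\end{proposition}

\subsection{Necessity of Bottleneck Costs under Drift}

The generality of Theorem~\ref{thm:bottleneck} in the demand cannot be combined with that of Theorem~\ref{thm:convex} in the cost. In the next statement, a mechanism is any deterministic causal law for $p$ under which the closed loop has a unique solution for all time. It may observe both $q$ and $x$, and it may be designed for the two games in question.

\begin{theorem}\label{thm:converse}
Let $c$ be a cost that is not a bottleneck cost. Let $n=m$, and let $\V$ be any bounded rule, such as KLD-RL. There are two resource collection games $\F,\tilde\F$ and a vector $w$, feasible for both, with the following property. If a mechanism achieves \eqref{eq:goal} in $\F$ under the constant demand $w$, then from the same initial state it violates \eqref{eq:goal} in $\tilde\F$ under some demand $\tilde w$ with $\tilde w(t)\to w$ and $\dot{\tilde w}(t)\to0$.
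\end{theorem}

Finitely many games can share one value of $\tau$ in Theorem~\ref{thm:bottleneck}. For KLD-RL agents, the two theorems therefore give a characterization: \emph{every finite family of games admits a common deterministic mechanism that achieves \eqref{eq:goal} under all demands with vanishing drift if and only if $c$ is a bottleneck cost.} The demand $\tilde w$ depends on the mechanism, and we make no claim about randomized mechanisms facing a demand fixed in advance.

\section{Examples}\label{sec:examples}

\subsection{Resource Collection and Sensor Scheduling}

In Example~\ref{ex:product}, $\Q(w)$ is a projection of the convex set $\{(r,z):\psi_i(z)\ge w_i/\varphi_i(r_i)\text{ for all }i\}$. Theorem~\ref{thm:convex} therefore covers every game and cost simulated in \cite{PB}. By Remark~\ref{rem:lower}, a designer with complete information cannot obtain a smaller value of $\limsup c(q(t))$. The KLD-RL agents may use any interior $\theta$ in place of the optimal profile. With the bonus menu, a cycle needs $n$ probes and one linear program in $n+1$ variables.

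The resource collection game also explains Theorem~\ref{thm:converse}. For the $\infty$-norm, the optimum equalizes the $q_i$, whatever the rates are. For the squared $2$-norm, it equalizes the quantities $q_i\varphi_i(q_i)/(x_i\varphi_i'(q_i))$. Short probes near a stationary point do not reveal the slopes $\varphi_i'$. To learn them the designer has to move the backlog, and a slow drift in demand can imitate the response to any movement of vanishing size.

\subsection{Games without the Symmetry Condition}

In Example~\ref{ex:general}, suppose that each task is served by two strategies with different values of $\alpha_{ij}$. The design $p=Gq$ of \cite{PB} requires $G\nabla_x\F$ to be symmetric. Taking $q=q_ie_i$ shows that column $i$ of $G$ must be parallel to $\nabla_x\F_i(q_i,x)$ for every $q_i>0$. The direction of this gradient varies with $q_i$, so $G=0$. Theorem~\ref{thm:bottleneck} and Proposition~\ref{prop:global} apply to these games, and the designer need not know which strategies serve which tasks.

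\section{Conclusions}\label{sec:conclusions}

In concave task allocation games with constant demand and polynomially steerable agents, backlog samples suffice to attain the least stationary cost. The guarantee holds at all large times in convex instances and in time average otherwise. Under drift that vanishes at an unknown rate, deterministic mechanisms can retain the all-times guarantee exactly for bottleneck costs.

These results concern what is possible for an infinite population. The schedules were chosen to make the proofs short, the search uses exponentially many targets in $m$, and the strategy profile need not converge. Efficient rates, finite populations and delayed revisions remain open, as does removing the parameter $\tau$ from Theorem~\ref{thm:bottleneck}.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Proposition~\ref{prop:rules}}

(a) Let $\omega(s)$ be the minimum of $g^T\V(g,x)$ over the compact set $\{(g,x)\in[0,1]^n\times\X:\Gamma(g,x)\ge s\}$. The two properties of the rule give $\omega\ge0$, and $\omega(s)>0$ for $s>0$. Round $g$ to a grid point $p\in[0,1]^n$. Uniform continuity of $\V$ then gives \eqref{eq:steer}.

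For semialgebraic rules we use the {\L}ojasiewicz inequality \cite[Cor.~2.6.7]{BCR}: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^\nu\le C|f_1|$ for some $C,\nu$. The pair $g^T\V(g,x)$, $\Gamma(g,x)$ gives the bound on $\omega$. The pair $\|p-g\|$, $\|\V(p,x)-\V(g,x)\|$ gives the bound on $\zeta$.

(b) Choose $j$ with $g_j$ maximal and offer $p=\rho e_j$, which belongs to both menus. The Smith rule gives $\V=\rho(e_j-x)$, so $g^T\V\ge\Gamma(g,x)$. The BNN rule gives $\V=\rho(1-x_j)(e_j-x)$. Since $\Gamma(g,x)\le1-x_j$, this yields $g^T\V\ge\Gamma(g,x)^2$. Under KLD-RL, strategy $j$ is chosen with probability at least $1-e^{-\rho/\eta}/\theta_j$, so $g^T\V\ge\Gamma(g,x)-e^{-\rho/\eta}/\theta_j$. \qed

\subsection{Proof of Lemma~\ref{lem:forecast}}

\emph{Constants.} If $\F(r,z)\ge w\in\W$, then each $\F_i(\cdot,z)$ is strictly increasing, so $\F_i(r_i+1,z)>w_i$. By compactness of $\W$, there are $B_1\ge\underline q$ and $\mu_0\in(0,1]$ such that every $w\in\W$ admits $z\in\X$ with
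\begin{equation}\label{eq:slack}
\F_i(B_1,z)\ge w_i+3\mu_0\quad\text{for all }i.
\end{equation}
Write $\Delta_i=\F_i(q_i,z)-\F_i(q_i,x)$. Consider the compact set of triples $(q_i,x,z)$ with $\underline q\le q_i\le B_1$ and $\F_i(B_1,z)\ge\underline w$. Wherever $D_i(q_i,x)=0$ on this set, we have $\F_i(q_i,x)=0$ and so $\Delta_i>0$. Hence there is $\Lambda>0$ such that, after decreasing $\mu_0$,
\begin{equation}\label{eq:Lambda}
\Lambda D_i(q_i,x)+\Delta_i\ge3\mu_0\quad\text{on this set, for all }i.
\end{equation}
Put $b=L/\mu_0\ge1$ and $B_0=B_1+b\Lambda+2$. Given $B$, compactness provides $d\in(0,1]$ such that
\begin{equation}\label{eq:d}
q_i\le B+2\ \text{ and }\ \F_i(q_i,x)\ge\underline w/2\quad\Longrightarrow\quad D_i(q_i,x)\ge d .
\end{equation}
Set $\kappa_1=d/(16L)$ and $\tau_1=\max\{L+1,\ b,\ 2/d,\ 2B/\underline w\}$.

\emph{Part (a).} Since $y_i\ge-Lq_i$ and $\tau\ge L$, we have $U_i\ge0$. If $y_i\le0$, then
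\[
\F_i(U_i,x)\ge\F_i(q_i,x)+Ly_i/\tau\ge w_i .
\]
If $y_i>0$, then $y_i\le B/\tau\le\underline w/2$, so $\F_i(q_i,x)\ge\underline w/2$. Thus \eqref{eq:d} applies on $[q_i,U_i]$, and
\[
\F_i(U_i,x)\ge\F_i(q_i,x)+d\tau y_i\ge w_i .
\]
Hence $\F(r,x)\ge w$.

\emph{Part (b).} In case (H), take $z$ from \eqref{eq:slack} and put $\hat r=B_1\one$. In case (L), take $z$ with $\F(r-\sigma\one,z)\ge w$ and put $\hat r=r-\frac\sigma2\one$. Then \eqref{eq:d} gives $\F_i(\hat r_i,z)\ge w_i+d\sigma/2$. In both cases $\beta,\mu\le1$, and
\begin{equation}\label{eq:rhat}
\F_i(\hat r_i,z)\ge w_i+3\mu,\qquad\hat r_i\le r_i-2\beta\mu .
\end{equation}
Fix $i$ and $s$ with $q_i+sy_i\ge r_i-\beta\mu$, and let $Y=s^{-1}\frac d{dt}(q_i+sy_i)$. We must show that $Y\le-\beta\mu$. Concavity gives
\begin{equation}\label{eq:Y}
Y=y_i(1/s-D_i)-\beta\,\nabla_x\F_i^T(z-x)\le y_i(1/s-D_i)-\beta\Delta_i .
\end{equation}
If $q_i\ge\hat r_i$, then $\Delta_i\ge3\mu+y_i$ by \eqref{eq:rhat}, and so
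\begin{equation}\label{eq:Y2}
Y\le y_i(1/s-D_i-\beta)-3\beta\mu .
\end{equation}

First let $s=1/\tau$. Since $q_i+\tau y_i\le r_i$ and $\tau-1/\tau\ge\tau/2$, we get $y_i\le2\beta\mu/\tau$. Therefore $q_i\ge r_i-2\beta\mu\ge\hat r_i$. The coefficient of $y_i$ in \eqref{eq:Y2} lies in $[0,\tau]$, so $Y\le-\beta\mu$.

Now let $s=\tau$. Comparison with $q_i+y_i/\tau\le r_i$ gives $y_i\ge-2\beta\mu/\tau$. In case (L) it follows that $q_i\le B+2$. We also have $y_i\le B/\tau\le\underline w/2$ in that case, so $D_i\ge d\ge2/\tau$. In case (H), $\beta\ge1/\tau$. In both cases the coefficient of $y_i$ in \eqref{eq:Y2} lies in $[-\tau,0]$. Hence $Y\le-\beta\mu$ if $q_i\ge\hat r_i$.

It remains to treat $s=\tau$ and $q_i<\hat r_i$. In case (H), $\tau y_i\ge B_0-1-B_1\ge b\Lambda$. By \eqref{eq:Y} and \eqref{eq:Lambda},
\[
\tau Y\le L-b(\Lambda D_i+\Delta_i)\le L-3b\mu=-2\tau\beta\mu .
\]
In case (L), $\tau y_i\ge\sigma/2-\beta\mu\ge\sigma/4$ and $\Delta_i\ge-L$. By \eqref{eq:Y},
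\[
Y\le-\frac{d\sigma}{8\tau}+\beta L=-\frac{2L\mu}{\tau}+\beta L\le-\beta L\le-\beta\mu .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:cycle}}

Take $\tau_1$ and $\kappa_1$ from Lemma~\ref{lem:forecast} for the bound $B+1$. Put $\kappa=\kappa_1/(8L)$, and choose $\tau_0\ge\tau_1$ with $b/\tau_0\le\omega(\mu_0/(4L))$. Write $N=N(\rho)$ and $\bar E=\delta/(C\tau)\le1$. The constants in $O(\cdot)$ depend only on $\F$, and $C$ is chosen large compared with them. Unless a time is indicated, $q,x,y,w$ and $U$ refer to the start of the cycle.

\emph{Estimation errors.} Let $f_p$ have entries $-D_iy_i-\nabla_x\F_i^T\V(p,x)$. During the cycle $\ddot q(t)=O(N)$, and $q(t)$, $x(t)$ and $\dot q(t)$ move by $O(Nh)$. The Lipschitz bounds and \eqref{eq:E} then give $\ddot q(t)=f_p+O(\bar E)$ almost everywhere while $p$ is offered. An exact second difference quotient is a weighted average of $\ddot q$. Including the sampling errors, we obtain
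\[
a_p=f_p+O(\bar E),\qquad\hat q=q+O(h\bar E),\qquad\hat y=y+O(h\bar E).
\]
Since $U\ge0$, this yields $\hat U=U+O(\tau h\bar E)$. During the cycle the true forecast moves by $O(\tau Nh)=O(\tau\bar E)$. As $\tau\bar E\le\sigma/C$, part (a) follows.

For a probability vector $\lambda$, put $U^\lambda=U(q+hy,\ y+h\sum_p\lambda_pf_p)$. The forecast in \eqref{eq:lp} equals $U^\lambda+O(\tau h\bar E)$, uniformly in $\lambda$. Let $\hat\lambda$ be the chosen minimizer. Probing lasts $h^2$, and $Nh^2\le h\bar E$. So the cycle ends with backlog $q+hy+O(h\bar E)$ and derivative $y+h\sum_p\hat\lambda_pf_p+O(h\bar E)$. The next cycle is accurate and no longer, so $\hat U^+=U^{\hat\lambda}+O(\tau h\bar E)$. Consequently
\begin{equation}\label{eq:plan}
\max_i(\hat U_i^+-r_i)\le\min_\lambda\max_i(U_i^\lambda-r_i)+O(\tau h\bar E).
\end{equation}

\emph{A good mixture.} Put $r'=r+\|U-\hat U\|\one$. Then $U\le r'\le r+\one$, and Lemma~\ref{lem:forecast}(b) applies to $r'$. In case (L) we take $\beta=\min\{\kappa\sigma/\tau,\omega(\kappa\sigma)\}$. In case (H) we have $\beta\mu=L/\tau$. In both cases
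\[
\beta\le\omega(\mu/(4L)),\qquad\beta\mu\ge8\tau\delta .
\]
Let $z$ be the profile given by that lemma, and put $v_\lambda=\sum_p\lambda_p\V(p,x)$. A vector $v$ with zero sum satisfies $\|v\|_1=2\max_{g\in[0,1]^n}g^Tv$. By the minimax theorem and \eqref{eq:steer},
\begin{align*}
\tfrac12\min_\lambda\|\beta(z-x)-v_\lambda\|_1
&=\max_{g\in[0,1]^n}\Big[\beta g^T(z-x)-\max_{p\in\mathbb P_\rho}g^T\V(p,x)\Big]\\
&\le\sup_{0\le\Gamma\le1}\big[\beta\Gamma-\omega(\Gamma)\big]+\zeta(\rho)
\ \le\ \frac{\beta\mu}{4L}+\bar E .
\end{align*}
The last step holds because $\omega(\Gamma)\ge\beta$ when $\Gamma\ge\mu/(4L)$. Fix $\lambda$ attaining this minimum.

The entry $U_i^\lambda$ is the maximum over $s\in\{1/\tau,\tau\}$ of
\begin{equation}\label{eq:piece}
q_i+sy_i+h\big[y_i-sD_iy_i-s\nabla_x\F_i^Tv_\lambda\big].
\end{equation}
If $q_i+sy_i\ge r_i'-\beta\mu$, Lemma~\ref{lem:forecast}(b) bounds the bracket by
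\[
s(-\beta\mu/2+2L\bar E)\le-4\delta+O(\tau\bar E).
\]
Otherwise \eqref{eq:piece} is at most $r_i'-8\delta+O(\tau Nh)$, which is at most $r_i'-4\delta h$ for large $C$. Since $r'=r+O(\tau h\bar E)$, the right side of \eqref{eq:plan} is at most $h(-4\delta+O(\tau\bar E))$. For large $C$, this is at most $-2\delta h\le-\delta(h+h^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:bottleneck}}

Put $\gamma_0=c(B_0\one)$, and choose $B$ with $\{c\le\gamma_0+1\}\subset[0,B]^m$. Take $\tau_0$ and $C$ from Lemma~\ref{lem:cycle}, and $d$ from \eqref{eq:d}. We may assume $\epsilon\le1$. Choose $\sigma\in(0,1)$ such that $c$ differs by at most $\epsilon/3$ at points of $[0,B+2]^m$ within distance $2\sigma$. With the corresponding $\delta$, set
\[
T_1=\frac{mB}{\delta}+2,\qquad T_2=\ln\frac1\sigma,\qquad
E_0=\min\Big\{\frac{\delta}{C\tau},\ \frac{d\sigma}{T_1+T_2}\Big\}.
\]
All late cycles are accurate, and we consider only those. Let $r_k$ be the ceiling of cycle $k$, and put $W_k=c(\hat U_k)=c(r_k)$. The ceilings are corners of nested boxes, so they are totally ordered. We use two facts.
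\begin{itemize}
\item[(i)] If $r_k\le B\one$, then $W_{k+1}\le W_k+\epsilon/3$. This follows from Lemma~\ref{lem:cycle}(a).
\item[(ii)] If Lemma~\ref{lem:cycle}(b) applies to cycle $k$, then $W_{k+1}\le W_k$ and $\one^Tr_{k+1}\le\one^Tr_k-\delta(h_k+h_k^2)$. Indeed, $r_{k+1}\le r_k$, and $r_{k+1}$ agrees with $\hat U_{k+1}$ in some entry, since otherwise it would have a strictly larger cost.
\end{itemize}

\emph{Boundedness.} If $W_k\ge\gamma_0$, then $r_k\ge B_0\one$ and (ii) applies. As $\sum h_k=\infty$, some cycle has $W_k<\gamma_0$. By (i) and (ii), all later cycles have $W_k\le\gamma_0+1$, and so $r_k\le B\one$. Since $q\le U(q,\dot q)+(L/\tau)\one$, the backlog is bounded.

\emph{Tracking.} Fix a large $t$, and let $q^*$ minimize $c$ on $\Q(w(t))$. Then $c(q^*)\le\gamma_0$, so $q^*\le B\one$. For $t'\in[t-T_1-T_2,t]$ we have $\|w(t')-w(t)\|\le d\sigma$. By \eqref{eq:d}, $q^*+\sigma\one\in\Q(w(t'))$.

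Put $\gamma=c(q^*+2\sigma\one)\le c^*(w(t))+\epsilon/3$. A cycle that starts in this window with $W_k\ge\gamma$ has $r_k\ge q^*+2\sigma\one$, so (ii) applies to it. A run of such cycles lasts at most $mB/\delta$. Hence some cycle that starts in the window by time $t-T_2$ has $W_k<\gamma$. From that cycle until time $t$, (i) and (ii) give $W_k\le\gamma+\epsilon/3$.

Let $r_{\max}$ be the largest ceiling of these cycles. By Lemma~\ref{lem:cycle}(a),
\[
q+\dot q/\tau\le r_{\max}+\sigma\one\quad\text{on }[t-T_2,t].
\]
At time $t-T_2$, the backlog exceeds the right side by at most $L/\tau\le1$. Integration gives $q(t)\le r_{\max}+(\sigma+e^{-\tau T_2})\one\le r_{\max}+2\sigma\one$. Thus $c(q(t))\le c^*(w(t))+\epsilon$.

Under the stated schedule the error levels tend to zero, so this bound holds for every $\epsilon>0$. \qed

\subsection{Proof of Lemma~\ref{lem:trial}}

Apply Lemma~\ref{lem:cycle} with $B=B_0+2A$ and $\sigma=\ell^{-2}$. The horizon $\tau$ grows faster than any power of $\ell$. By polynomial steerability, $\delta=(\kappa\sigma/\tau)^2\ge\tau^{-3}$ for large $\ell$. The error level $N(2^\ell)^22^{-\ell^2}+\zeta(2^\ell)$ decays exponentially in $\ell$, and hence faster than any power of $1/\tau$. So all cycles of the trial are accurate when $\ell$ is large.

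(a) Write the ceilings as $r_k=\pi(u)+\chi_k\one$. The entries of $r_k$ differ from each other by at most $2A$, so either $r_k\ge B_0\one$ or $r_k\le B\one$. If $\chi_k\ge\sigma$, Lemma~\ref{lem:cycle}(b) therefore gives $\chi_{k+1}\le\chi_k-\delta(h+h^2)$. In all cases, Lemma~\ref{lem:cycle}(a) gives $\chi_{k+1}\le\chi_k+\sigma$. Hence
\begin{equation}\label{eq:chi}
\chi_k\le\max\{\chi_1,2\sigma\},
\end{equation}
and once $\chi_k\le2\sigma$ this bound persists. We have $\chi_1\le\|r_1\|$, and the last cycle starts after more than $\|r_1\|/\delta$ time units. So the outcome satisfies $\bar r\le\pi(u)+2\sigma\one$.

Since $B_0\one\in\Q(w)$, we have $\pi(u)\le B\one$. In the last cycle, the true forecast is at most $\bar r+\sigma\one\le(B+1)\one$. Lemma~\ref{lem:forecast}(a), with the bound $B+1$, gives $\bar r+\sigma\one\in\Q(w)$. Thus $\bar r\ge\pi(u)-\sigma\one$.

(b) Let $\tau'$ be the horizon of the preceding trial. At the end of that trial, the true forecast is at most $\pi(u')+3(\ell-1)^{-2}\one$. Replacing $\tau'$ by $\tau$ raises $U_i$ by at most $(\tau/\tau'-1)U_i+L/\tau'$. This tends to zero uniformly, because $\tau/\tau'\to1$ and $U_i\le B+1$. Hence $\chi_1\le\|\pi(u)-\pi(u')\|+o(1)$. The claim follows from \eqref{eq:chi}, Lemma~\ref{lem:cycle}(a) and $q\le U+(L/\tau)\one$. \qed

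\subsection{Proof of Theorem~\ref{thm:convex}}

Let $q^*$ minimize $c$ on $\Q(w)$. Write $c^*=c(q^*)$ and $J_\ell=c(\pi(u_\ell))-c^*\ge0$. Being convex and nondecreasing, $c$ is Lipschitz on bounded subsets of $\R^m_+$.

\emph{One round.} Fix $A$, and choose $A'\ge1$ with $\|q^*-\pi(u)\|\le A'$ whenever $\|u\|\le A$. Let $\ell$ be large and $\|u_\ell\|\le A$. All targets of the round have norm at most $A+1$, so Lemma~\ref{lem:trial} applies. By convexity,
\[
v=\pi(u_\ell)+\frac{q^*-\pi(u_\ell)}{A'\ell}\in\Q(w).
\]
The point $u_\ell+v-\pi(u_\ell)$ lies on the line $v+\R\one$, and it is within $\ell^{-2}$ of a target. The outcome at that target is at most $\pi(v)+4\ell^{-2}\one\le v+4\ell^{-2}\one$. Each outcome lies on the line of its target, so also $\|\pi(\bar r_\ell)-\bar r_\ell\|\le2\ell^{-2}$. Convexity of $c$ now gives a constant $C'$, depending on $A$ but not on $\ell$, with
\begin{equation}\label{eq:round}
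\max\{c(\bar r_\ell),\,c(\pi(\bar r_\ell))\}\le c^*+\Big(1-\frac1{A'\ell}\Big)J_\ell+\frac{C'}{\ell^2}.
\end{equation}

\emph{Restarts.} Suppose there are infinitely many, so that $K\to\infty$. Let $A$ bound the set $\{c\le c(\pi(0))+1\}$. Choose a restart, with $u_{\ell_0}=0$, so late that \eqref{eq:round} is available for $\ell\ge\ell_0$, that $K\ge c(\pi(0))+1$, and that $C'\sum_{\ell\ge\ell_0}\ell^{-2}\le1$. By induction on $\ell\ge\ell_0$, we have $\|u_\ell\|\le A$, the left side of \eqref{eq:round} is at most $c(\pi(0))+C'\sum_{j=\ell_0}^\ell j^{-2}$, and round $\ell$ does not restart. This is a contradiction.

\emph{Convergence.} The cap is therefore bounded, and so are the centers. For all large $\ell$, \eqref{eq:round} gives
\[
J_{\ell+1}\le\Big(1-\frac1{A'\ell}\Big)J_\ell+\frac{C'}{\ell^2}.
\]
Since $\sum1/\ell$ diverges and $\sum1/\ell^2$ converges, $J_\ell\to0$.

For large $\ell$, $\pi(u_\ell)$ is the value of $\pi$ at a target of round $\ell-1$. Hence $\pi(u)$ is within $O(1/\ell)$ of $\pi(u_\ell)$ for every target $u$ of rounds $\ell-1$ and $\ell$. By Lemma~\ref{lem:trial}(b), $q(t)\le\pi(u_\ell)+o(1)\one$ throughout round $\ell$. Each round has finite length of at least one time unit, so the rounds cover the time axis. This proves boundedness and \eqref{eq:goal}. \qed

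\subsection{Proof of Proposition~\ref{prop:global}}

By Lemma~\ref{lem:trial}(a), the first outcome of round $\ell$ tends to $\pi(0)$. So all targets lie in a bounded set, and round $\ell$ has $O(\ell^m)$ distinct targets. By Lemma~\ref{lem:trial}(b), the backlog and the ceilings are bounded. Each trial of level $\ell$ therefore lasts $O(e^{4\sqrt\ell})$.

Let $q^*$ minimize $c$ on $\Q(w)$. For large $\ell$, rounding $q^*$ down to the grid gives a target $u$ with $\pi(u)\le q^*+(2/\ell)\one$. The repeated target $\bar u$ thus satisfies $c(\pi(\bar u))\le c^*(w)+o(1)$. From its second repetition on, Lemma~\ref{lem:trial}(b) gives $c(q(t))\le c^*(w)+o(1)$. The remaining parts of rounds $1,\dots,\ell$ have total length $O(\ell^{m+1}e^{4\sqrt\ell})$, while round $\ell$ starts after time $2^{\ell-1}$. Their contribution to the time average vanishes. \qed

\subsection{Proof of Theorem~\ref{thm:converse}}

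\emph{A level of the cost.} Let $\vee$ denote the entrywise maximum. A nonempty sublevel set that is closed under $\vee$ is a box. Hence there are $q^{(1)},q^{(2)}$ and $\gamma$ with
\[
\max\{c(q^{(1)}),c(q^{(2)})\}<\gamma<c(q^{(1)}\vee q^{(2)}).
\]
By continuity, both points may be taken with positive entries. Put $S=\{c\le\gamma\}$.

\emph{The first game.} Let $\F_i=\varphi(q_i)x_i$ with $\varphi(s)=\tanh(\alpha s)$. Choose $\alpha$ so large that $1/\varphi(q_i^{(1)})\le1+1/(8m^2)$ for all $i$. For positive $\lambda\in\R^m$, put
\[
H(\lambda)=\min_{q\in S}\sum_i\frac{\lambda_i}{\varphi(q_i)} .
\]
The minimum is attained, and only at points with positive entries. The function $H$ is concave and positively homogeneous. It is therefore differentiable at some $\lambda$ with $\sum_i\lambda_i=1$ and all $\lambda_i\ge1/(2m)$. Every minimizer $q$ gives a supergradient $(1/\varphi(q_i))_i$, so the minimizer $q^*$ at this $\lambda$ is unique. Define
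\[
w=\frac{\lambda}{H(\lambda)},\qquad f(q)=\sum_i\frac{w_i}{\varphi(q_i)}-1 .
\]
Then $\Q(w)=\{f\le0\}$, while $f\ge0$ on $S$ with equality only at $q^*$. Also $c(q^*)=\gamma$, since otherwise $q^*$ could be increased within $S$. Hence $c^*(w)=\gamma$.

The choice of $\alpha$ gives $H(\lambda)\le1+1/(8m^2)$. So $\lambda_i(1/\varphi(q_i^*)-1)\le1/(8m^2)$, and
\begin{equation}\label{eq:sat}
1-\varphi(q_i^*)\le\frac1{4m}\le w_i .
\end{equation}

\emph{The second game.} We cannot have $q^*\ge q^{(1)}\vee q^{(2)}$. So one of the two points, call it $q'$, has $q_k'>q_k^*$ for some $k$. Let $\tilde\F_i=\tilde\varphi_i(q_i)x_i$, where
\[
\tilde\varphi_k=\varphi,\qquad
\tilde\varphi_i(s)=\varphi(q_i^*)\frac{\tanh(\tilde\alpha s)}{\tanh(\tilde\alpha q_i^*)}\quad(i\ne k).
\]
As $\tilde\alpha\to\infty$,
\[
\sum_i\frac{w_i}{\tilde\varphi_i(q_i')}\ \longrightarrow\ \frac{w_k}{\varphi(q_k')}+\sum_{i\ne k}\frac{w_i}{\varphi(q_i^*)}<1 .
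\]
Fix $\tilde\alpha>\alpha$ for which the left side is below one. In the second game, $q'$ is then sustainable for all demands near $w$. The optimal cost for those demands is at most $c(q')<\gamma$.

\emph{Success in the first game forces convergence.} Let $(q,x,p)$ be a trajectory of the first game with $\limsup c(q(t))\le\gamma$. Then $q$ is bounded, its entries are eventually bounded away from zero, and its limit points lie in $S$. Put $\Psi(q)=\sum_i\int_1^{q_i}ds/\varphi(s)$. Since $\sum_ix_i=1$, we have $\frac d{dt}\Psi(q)=f(q)$.

Let $t_j\to\infty$. Along a subsequence, $q(t_j+\cdot)$ converges locally uniformly to a Lipschitz curve $\bar q:\R\to S$, bounded away from zero in each entry, with $\frac d{dt}\Psi(\bar q)=f(\bar q)\ge0$. As $\Psi(\bar q)$ is bounded, $f(\bar q)$ is integrable. It is also Lipschitz, so it tends to zero as $t\to\pm\infty$. Thus $\bar q(t)\to q^*$ in both directions. This forces $\int f(\bar q)\,dt=0$, and so $\bar q\equiv q^*$. We conclude that $q(t)\to q^*$. Since $\V$ is bounded, $\dot q$ is Lipschitz, and Barbalat's lemma gives $\dot q(t)\to0$.

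\emph{The same trajectory in the second game.} Define
\[
\tilde w_i(t)=w_i+\big[\tilde\varphi_i(q_i(t))-\varphi(q_i(t))\big]x_i(t).
\]
This demand is Lipschitz. To see that it is nonnegative, note that $\tanh(\tilde\alpha s)/\tanh(\alpha s)$ decreases in $s$, so $\tilde\varphi_i\ge\varphi$ on $[0,q_i^*]$. Beyond $q_i^*$, \eqref{eq:sat} gives $\tilde\varphi_i-\varphi\ge\varphi(q_i^*)-1\ge-w_i$.

Because $\tilde\varphi_i(q_i^*)=\varphi(q_i^*)$ and $\dot x$ is bounded, we have $\tilde w(t)\to w$ and
\[
\dot{\tilde w}_i=(\tilde\varphi_i'-\varphi')(q_i)\,\dot q_i\,x_i+(\tilde\varphi_i-\varphi)(q_i)\,\dot x_i\ \longrightarrow\ 0 .
\]
In particular, $\tilde w$ satisfies Assumption~\ref{as:w}. By construction, $\dot q=\tilde w-\tilde\F(q,x)$. The mechanism observes the same history in both games, so $(q,x,p)$ is also its trajectory in the second game. There $c(q(t))\to\gamma>c(q')$, which violates \eqref{eq:goal}. \qed

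\end{document}
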